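# A short proof of the corrected weak convergence rate for recursive kernel estimation of the conditional extreme value index

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ben Khadher and Slaoui (2021) stated a central limit theorem and a limit in probability for a kernel estimator of the conditional tail index defined by stochastic approximation. We give a short proof of both parts, in corrected form. A correction is unavoidable: two of the printed hypotheses cannot be satisfied, and once they are repaired the normalisation and two constants are wrong. We assume a second-order Pareto-type tail, first-order regularity in the covariate, regularly varying stepsizes and bandwidths, the stepsize $1/n$ in the denominator, and a threshold that is neither too high nor too low. The proof discards an initial block of observations, then uses one expansion of the survival function and one telescoping sum. An example shows that the corrections are needed.

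**Keywords:** Conditional tail index; Hill estimator; stochastic approximation; asymptotic normality.

## 1 Introduction

Extreme value theory measures the heaviness of a Pareto-type tail by a positive number, the tail index. Its classical estimator, due to Hill (1975), averages the log-excesses over a high threshold (see de Haan and Ferreira (2006)). When a covariate is observed, the index becomes a function $\gamma(x)$ and the average must be localised. Gardes and Girard (2008) used a moving window for this purpose. Daouia et al. (2011) and Goegebeur et al. (2014) used kernels with random covariates.

Kernel averages can also be computed by stochastic approximation. Mokkadem et al. (2009) developed this method for densities, and Slaoui (2016) studied a ratio of two such averages in regression. Merai (2026) treats related recursive estimators of conditional distributions and quantiles. Ben Khadher and Slaoui (2021), cited below as [BS], applied the ratio construction to $\gamma(x)$. Their main result, Theorem 4, gives the weak convergence rate of the estimator. Its proof, the only one we know, uses four lemmas, three preliminary theorems on biases and variances, and a theorem of Goegebeur et al. (2014).

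Our aim is a simpler proof. The statement in [BS] has to be corrected first, and Section 2.2 lists the changes. The simplification comes from two observations.

* With probability tending to one, the first $\lceil(\ln t_n)^{2/p}\rceil$ observations contribute nothing, where $t_n$ is the threshold and $-p$ is the index of the bandwidth. Once they are removed, every approximation is uniform over the remaining observations, and the weighted sums follow by telescoping.
* The joint tail can be expanded once, before any integration. Every moment we need is an integral of this one expansion. This replaces the repeated integrations by parts in [BS] and the separate studies of the numerator, the denominator and their covariance.

The other ingredients are known. The exponential form of a ratio of conditional survival functions is used by Daouia et al. (2011), Goegebeur et al. (2014) and [BS]. The second-order bias of the mean log-excess is computed in Goegebeur et al. (2014). Our Lemma 2 is a truncated form of Lemma 2 of Mokkadem et al. (2009). Linearising a ratio and applying Lyapunov's theorem is standard, and our constants have the same structure as those in Theorem 1 of Slaoui (2016). We assume no result from these papers.

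Section 2 defines the estimator and states the theorem. Section 3 tests the printed statement on an example, and Section 4 concludes. The complete proof is in Appendix A.

## 2 The estimator and its asymptotic properties

### 2.1 The estimator

Let $(X_k,Y_k)$, $k\ge1$, be independent copies of $(X,Y)\in\mathbb R^d\times(0,\infty)$. Let $g$ be the density of $X$ and let $\overline F(y|z)=\mathbb P(Y>y\mid X=z)$. We fix a point $x$ and make the following assumptions.

**(H1)** $\overline F(y|x)=y^{-1/\gamma(x)}l(y)$, where $\gamma(x)>0$ and $l$ is slowly varying.

**(H2)** There are $\rho<0$ and a function $A(y)\to0$, eventually of constant sign, such that for all $v>0$,
$$\lim_{y\to\infty}\frac{l(vy)/l(y)-1}{A(y)}=\frac{v^{\rho/\gamma(x)}-1}{\rho\,\gamma(x)}.$$

**(H3)** $g(x)>0$, and $g(z)-g(x)=O(\|z-x\|)$ as $z\to x$.

**(H4)** The function $R(y,z)=\dfrac{\ln\overline F(y|z)}{\ln\overline F(y|x)}-1$ satisfies:

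* i) $|R(y,z)|\le c\|z-x\|$ for a constant $c$, all $y\ge y_0$ and all $z$ in a neighbourhood of $x$;
* ii) for each $u$ in the unit ball, $R(y,x-hu)/h$ has a limit $\phi(u)$ as $h\downarrow0$ and $y\to\infty$.

**(H5)** $K$ is a bounded probability density supported in the unit ball of $\mathbb R^d$.

Let $(\gamma_n)$, $(h_n)$ and $(t_n)$ be positive nonrandom stepsizes, bandwidths and thresholds. Write $K_h(u)=h^{-d}K(u/h)$ and, suppressing the dependence on $n$,
$$P_k=\prod_{j=k+1}^n(1-\gamma_j),\qquad w_k=\gamma_kP_k .$$
The recursion $a_k=(1-\gamma_k)a_{k-1}+\gamma_kZ_k$, started at $0$, gives $a_n=\sum_{k=1}^n w_kZ_k$. For the stepsize $1/k$, all the weights equal $1/n$. Theorem 4 of [BS] concerns their estimator (2.7) with this stepsize in the denominator:
$$\widehat\gamma_n^H(x)=\frac{\sum_{k=1}^n w_k\,K_{h_k}(x-X_k)\ln(Y_k/t_n)\mathbb 1_{\{Y_k>t_n\}}}{n^{-1}\sum_{k=1}^n K_{h_k}(x-X_k)\mathbb 1_{\{Y_k>t_n\}}}.\tag{2.1}$$
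We give it the value $0$ when the denominator vanishes.

### 2.2 Asymptotic results

**Definition 1** (Galambos and Seneta (1973)). A positive sequence $(v_n)$ belongs to $\mathcal{GS}(v^*)$ if $n(1-v_{n-1}/v_n)\to v^*$.

Equivalently, $\ln(v_n/v_{n-1})=(v^*+o(1))/n$. Hence $v_n=n^{v^*+o(1)}$, and indices add under products and scale under powers.

**(H6)**

* i) $(\gamma_n)\in\mathcal{GS}(-\alpha)$ with $\alpha\in(1/2,1]$.
* ii) $(h_n)\in\mathcal{GS}(-p)$ with $p\in(0,\alpha/d)$.
* iii) $\varepsilon=\lim(n\gamma_n)^{-1}$ exists and $p\varepsilon<1$.
* iv) $t_n\to\infty$ and $N_n:=\gamma_n^{-1}h_n^d\,\overline F(t_n|x)\to\infty$.

The number $N_n$ is the effective sample size. Put
$$\tau=(\alpha-pd)\varepsilon,\qquad C=-\frac1{\gamma(x)}\int\phi(u)K(u)\,du,\qquad \mathcal B(x)=\left(\frac C{1-p\varepsilon}-\frac C{1-p}\right)\gamma(x),$$
and, when $\tau<2$,
$$\mathcal V(x)=\left(\frac2{2-\tau}-\frac{2\varepsilon}{1+pd\varepsilon}+\frac{\varepsilon}{1+pd}\right)\frac{\gamma^2(x)\|K\|_2^2}{g(x)}.$$

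**Theorem 1** (Weak convergence rate). *Assume (H1)–(H6).*

1. *If $\tau<2$, $N_nh_n^2\ln^2t_n\to r\in[0,\infty)$ and $\sqrt{N_n}A(t_n)\to\lambda\in\mathbb R$, then*
$$\sqrt{N_n}\left(\widehat\gamma_n^H(x)-\gamma(x)\right)\xrightarrow{\mathcal D}\mathcal N\left(\sqrt r\,\mathcal B(x)+\frac\lambda{1-\rho},\ \mathcal V(x)\right).$$

2. *Let $\theta\in(0,1/2]$ satisfy $\theta\tau<1$; when $\tau<2$, one can take $\theta=1/2$. Then*
$$\widehat\gamma_n^H(x)-\gamma(x)=(\mathcal B(x)+o_{\mathbb P}(1))\,h_n\ln t_n+\frac{1+o_{\mathbb P}(1)}{1-\rho}A(t_n)+O_{\mathbb P}(N_n^{-\theta}).\tag{2.2}$$
*In particular, if $N_n^\theta h_n\ln t_n\to\infty$ and $A(t_n)=o(h_n\ln t_n)$, then*
$$\frac{\widehat\gamma_n^H(x)-\gamma(x)}{h_n\ln t_n}\xrightarrow{\mathbb P}\mathcal B(x).$$

*Part 1 with $r=0$ does not require (H4) ii).*

**Comparison with the hypotheses of [BS].** Assumptions (H1), (H2) and (H5) are their (C1), (C3) and (C6), with $A(y)=b(y|x)$. We do not need their (C2).

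Their (C4) and (C5) require $g(z)-g(x)=c_g\|z-x\|$ and $R(y,z)=c_{\overline F}\|z-x\|$ for all pairs of points, with $c_{\overline F}<0$. Exchanging the two points forces $g$ to be constant on $\mathbb R^d$ and $c_{\overline F}=0$, so the literal statement is vacuous. There are two natural repairs, and Theorem 1 covers both.

* One can impose the equalities only around the fixed point $x$, with $g(x)>0$, which is how [BS] use them. Then (H3) and (H4) hold with $\phi(u)=c_{\overline F}\|u\|$. Our $C$ is their constant, with its free variable $u$ integrated against $K$.
* One can replace the equalities by Lipschitz inequalities. This gives (H3) and (H4) i). Condition (H4) ii) serves only to define the bias constant.

Given (H6) iv), their (C7) implies the rest of (H6). Only $p\varepsilon<1$ needs checking, and it is clear for $\alpha<1$ since then $\varepsilon=0$. For $\alpha=1$, (H6) iv) gives $\ln t_n=O(\ln n)$. Their condition $nh_n^{d+2}\ln^2t_n\to\infty$ then gives $p\le1/(d+2)$, and their (C7) iii) becomes $\lim n\gamma_n>p$.

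**Comparison with the conclusions of [BS].** There are three changes.

* **Normalisation.** [BS] use $\gamma_n^{-1}h_n^d$ in place of $N_n$. Their limiting variance simplifies to $6\gamma^2(x)\|K\|_2^2/\{(2-\tau)g(x)\overline F(t_n|x)\}$, which depends on $n$ and diverges.
* **Constants.** They have $6/(2-\tau)$ in place of the bracket in $\mathcal V(x)$, and the opposite sign for the first term of $\mathcal B(x)$.
* **Threshold.** They omit (H6) iv), the conditions on $A(t_n)$, and the adjustment of $\theta$ when $\tau\ge2$.

The regime of their Part 1, namely $\gamma_n^{-1}h_n^{d+2}\ln^2t_n$ tending to a positive finite limit under (C7), falls within our case $\varepsilon=\tau=r=0$.

## 3 A worked example

### 3.1 The model

Take $d=1$, $x=0$, $X$ uniform on $[-1,1]$, $K=\frac12\mathbb 1_{[-1,1]}$ and
$$\overline F(y|z)=(1+y)^{-(1-|z|/2)},\qquad y>0.$$
Conditions (C1)–(C6) of [BS] hold at $x=0$, with $c_g=0$ and $c_{\overline F}=-1/2$. We have $\gamma(0)=1$, $\rho=-1$, $A(y)=1/y$, $C=1/4$ and $\|K\|_2^2/g(0)=1$. All the sequences below satisfy their (C7).

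### 3.2 Results

For Part 1, take $\gamma_n=n^{-3/4}$, $t_n=n^{1/4}$ and $h_n=n^{-1/4}(\ln t_n)^{-2/3}$ for $n\ge2$, so that $\gamma_n^{-1}h_n^3\ln^2t_n=1$. Theorem 1 gives $\sqrt{N_n}(\widehat\gamma_n^H(0)-1)\xrightarrow{\mathcal D}\mathcal N(0,1)$. With the printed normalisation, the error is therefore not tight. Even after rescaling by $\overline F(t_n|0)$, the printed variance is $3$ instead of $1$.

For Part 2, take $\gamma_n=1/n$ and $h_n=n^{-1/10}$. For each threshold below, the printed theorem asserts that $T_n=(\widehat\gamma_n^H(0)-1)/(h_n\ln t_n)$ tends to $-5/9$.

| $t_n$ | Actual behaviour | Correction needed |
|---|---|---|
| $n^{1/20}$ | $T_n\xrightarrow{\mathbb P}\infty$, by (2.2) | a condition on $A(t_n)$ |
| $n^{1/5}$ | $T_n\xrightarrow{\mathbb P}0$, by Part 2 | the sign in $\mathcal B(x)$ |
| $n^{4/5}$ | $T_n$ is not tight, by Part 1 | the factor $\overline F$ in $N_n$ |
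| $n^3$ | $\mathbb P(\max_{k\le n}Y_k>t_n)\le n^{-1/2}$, so (2.1) is $0/0$ with probability tending to one | $N_n\to\infty$ |

Finally, $\theta=1/2$ cannot be allowed for every $\tau$. Take $\gamma_n=1/(5n)$, $h_n=n^{-1/10}$ and $t_n=n^{3/5}$, so that $\tau=9/2$ and $\sqrt{N_n}h_n\ln t_n\to\infty$. Consider the terms $\xi_k$ of (A.7) with $n^{2/3}<k\le2n^{2/3}$. Each is nonzero with probability of order $n^{-2/3}$, and exceeds a fixed positive multiple of $n^{-1/15}$ with probability of the same order. So their sum vanishes with probability bounded below, and exceeds that multiple with probability bounded below. This sum is independent of the other terms. Hence the error is not $o_{\mathbb P}(n^{-1/15})$, and $T_n$ is not tight.

## 4 Conclusion

Under (H1)–(H6) and the stated rate conditions, both parts of the corrected theorem follow from one tail expansion and one telescoping sum. The corrected bias also shows that the term of order $h_n\ln t_n$ cancels when both stepsizes equal $1/n$. Our result concerns the estimator (2.1), in which all observations share a nonrandom threshold. We make no claim about data-driven thresholds, thresholds that vary with $k$, or the moments of the ratio itself.

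## A Proofs

From now on, $\gamma$ without a subscript means $\gamma(x)$. Besides Lyapunov's central limit theorem, we use two classical facts.

**(F1)** (de Haan and Ferreira (2006), Theorems B.2.2 and B.2.18.) Let $f$ be measurable, $a$ positive and $\nu<0$. If $(f(tv)-f(t))/a(t)\to(v^\nu-1)/\nu$ as $t\to\infty$ for every $v>0$, then the convergence is uniform in $v\ge1$.

**(F2)** (von Bahr and Esseen (1965).) For independent centred variables $Z_k$ and $1\le q\le2$, we have $\mathbb E|\sum Z_k|^q\le2\sum\mathbb E|Z_k|^q$.

For real $q\ge1$, and for $j=0$ or real $j\ge1$, define
$$M_{q,j}(h,t)=\frac{\mathbb E\left[K_h^q(x-X)\ln^j(Y/t)\,\mathbb 1_{\{Y>t\}}\right]}{g(x)\overline F(t|x)}.$$

**Lemma 1.** *Assume (H1)–(H5). As $t\to\infty$ and $h\ln t\to0$,*
$$h^{(q-1)d}M_{q,j}\to\Gamma(j+1)\,\gamma^j\int K^q,\tag{A.1}$$
$$M_{1,0}=1+(C+o(1))h\ln t,\qquad M_{1,1}=\gamma+(\gamma C+o(1))h\ln t+\frac{1+o(1)}{1-\rho}A(t).\tag{A.2}$$
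*Without (H4) ii), the same holds with $O(h\ln t)$ in place of the terms containing $C$.*

**Proof of Lemma 1.** For $s\ge0$ and $\|u\|\le1$, put
$$S(s,u)=\frac{g(x-hu)\overline F(te^s|x-hu)}{g(x)\overline F(t|x)}.$$
Conditioning on $X=x-hu$ gives
$$h^{(q-1)d}M_{q,j}=\int K^q(u)\int_0^\infty js^{j-1}S(s,u)\,ds\,du,\tag{A.3}$$
where the inner integral is read as $S(0,u)$ if $j=0$. By the definition of $R$,
$$S(s,u)=e^{-s/\gamma}\,\frac{l(te^s)}{l(t)}\,e^D,\qquad D=\ln\frac{g(x-hu)}{g(x)}+R(te^s,x-hu)\ln\overline F(te^s|x).$$

Write $l(te^s)/l(t)=1+A(t)\psi_t(s)$, so that $\psi_t(0)=0$. Apply (F1) with $f=\pm l$ (according to the sign of $A$), $a=l|A|/\gamma^2$ and $\nu=\rho/\gamma$. It shows that $\psi_t$ converges uniformly on $[0,\infty)$ to the bounded function $\psi(s)=(e^{\rho s/\gamma}-1)/(\rho\gamma)$.

By (H1), $\ln\overline F(y|x)\sim-\gamma^{-1}\ln y$. So (H3) and (H4) i) give, eventually, $|D|\le c_1h(\ln t+s)$ for all $s$ and $u$. For fixed $s$ and $u$, (H4) ii) gives $D/(h\ln t)\to-\phi(u)/\gamma$. Put $\Delta=(1+A(t)\psi_t)(e^D-1)/(h\ln t)$. Since $|e^D-1|\le|D|e^{|D|}$, we obtain
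$$S=e^{-s/\gamma}\big\{1+A(t)\psi_t(s)+\Delta\,h\ln t\big\},\qquad \Delta\to-\frac{\phi(u)}\gamma,\qquad|\Delta|\le c_2(1+s)e^{s/(2\gamma)}.$$

Insert this in (A.3) and use dominated convergence. Both (A.1) and (A.2) follow, because $\int_0^\infty js^{j-1}e^{-s/\gamma}ds=\Gamma(j+1)\gamma^j$ for $j\ge1$ and $\int_0^\infty e^{-s/\gamma}\psi(s)\,ds=1/(1-\rho)$. The bound on $\Delta$ does not use (H4) ii), which gives the last assertion. ∎

Below, $m=m_n$ is an integer and $\sum$ means $\sum_{k=m+1}^n$.

**Lemma 2.** *Suppose that $\gamma_n\to0$, $(n\gamma_n)^{-1}\to\varepsilon<\infty$, $m\to\infty$ and $m/n\to0$. Let $q\ge1$ and $(v_n)\in\mathcal{GS}(v^*)$, with $\kappa=q+v^*\varepsilon>0$. Then*
$$P_m^qv_m=o(v_n)\qquad\text{and}\qquad\sum\gamma_kP_k^qv_k\sim v_n/\kappa .$$

**Proof of Lemma 2.** Put $U_k=P_k^qv_k$, so that $U_n=v_n$. Uniformly for $m<k\le n$,
$$1-\frac{U_{k-1}}{U_k}=1-(1-\gamma_k)^q\frac{v_{k-1}}{v_k}=(\kappa+o(1))\gamma_k .$$
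Since $1/k=O(\gamma_k)$ and $n/m\to\infty$, we get $U_m/U_n\le\exp(-\frac\kappa2\sum\gamma_k)\to0$. Multiplying the display by $U_k$ and summing gives $U_n-U_m=(\kappa+o(1))\sum\gamma_kU_k$. ∎

Under (H6), take $q=1$ and $v_k=h_k^a$ with $a\le1$. The stepsizes $\gamma_k$ and $1/k$ give, respectively,
$$\sum w_kh_k^a\sim\frac{h_n^a}{1-ap\varepsilon},\qquad\frac1n\sum h_k^a\sim\frac{h_n^a}{1-ap}.\tag{A.4}$$
For $q>1$ with $(q-1)\tau<q$, the choice $v_k=(\gamma_kh_k^{-d})^{q-1}$ gives
$$\sum w_k^qh_k^{-(q-1)d}\sim\frac{(\gamma_nh_n^{-d})^{q-1}}{q-(q-1)\tau},\tag{A.5}$$
$$P_m=o\left(\Big(\frac{\gamma_nh_n^{-d}}{\gamma_mh_m^{-d}}\Big)^{1-1/q}\right).\tag{A.6}$$

**Proof of Theorem 1.** Write $\overline F_n=\overline F(t_n|x)$, and set $\theta=1/2$ in Part 1. We often use $1/n=O(\gamma_n)$.

*Step 1: removing the first observations.* Take $m=\lceil(\ln t_n)^{2/p}\rceil$. Since $\overline F_n=t_n^{-1/\gamma+o(1)}$, we have $m\overline F_n^{1/2}\to0$. Since $N_n=O(n\overline F_n)$, it follows that $m/n=o(1/N_n)$. Thus (A.4)–(A.6) apply.

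By (H4) i), there is a fixed $k_0$ such that, for large $n$, $\overline F(t_n|z)\le\overline F_n^{1/2}$ whenever $k>k_0$ and $\|z-x\|\le h_k$. The probability that some term with $k\le m$ in (2.1) is nonzero is therefore at most
$$k_0\,\mathbb P(Y>t_n)+m\overline F_n^{1/2}\to0 .$$
For $k>m$ we have $h_k\ln t_n\le h_kk^{p/2}$, which tends to $0$ as $k\to\infty$. So Lemma 1 holds at $(h_k,t_n)$ uniformly for $m<k\le n$. Inside sums, $M_{q,j}$ will mean $M_{q,j}(h_k,t_n)$.

Put
$$W_k=\frac{K_{h_k}(x-X_k)\mathbb 1_{\{Y_k>t_n\}}}{g(x)\overline F_n},\qquad\xi_k=W_k\left(w_k\ln\frac{Y_k}{t_n}-\frac\gamma n\right).$$
By (A.1) and (A.4), the mean of $n^{-1}\sum W_k$ tends to $1$, and its variance is $O(1/(nh_n^d\overline F_n))=O(1/N_n)$. Hence, with probability tending to one,
$$\widehat\gamma_n^H(x)-\gamma=\frac{\sum\xi_k}{n^{-1}\sum W_k}=(1+o_{\mathbb P}(1))\sum\xi_k .\tag{A.7}$$

*Step 2: the mean.* We have $\mathbb E\xi_k=w_kM_{1,1}-\gamma M_{1,0}/n$ and $\sum w_k=\sum(P_k-P_{k-1})=1-P_m$. Moreover,
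$$\frac{\gamma_nh_n^{-d}}{\gamma_mh_m^{-d}}=O\left(\frac{m\overline F_n}{N_n}\right)=O\left(\frac1{N_n}\right),$$
so (A.6) with $q=1/(1-\theta)$ gives $P_m=o(N_n^{-\theta})$. The constant terms in (A.2) thus contribute $\gamma(m/n-P_m)=o(N_n^{-\theta})$ to the sum of the means. With (A.4) for $a=1$, this yields
$$\sum\mathbb E\xi_k=(\mathcal B(x)+o(1))h_n\ln t_n+\frac{1+o(1)}{1-\rho}A(t_n)+o(N_n^{-\theta}).\tag{A.8}$$
Without (H4) ii), the first term is $O(h_n\ln t_n)$, which suffices for Part 1 with $r=0$.

*Step 3: the fluctuations.* Let $q>1$ satisfy $(q-1)\tau<q$. Use $\mathbb E|\xi_k-\mathbb E\xi_k|^q\le2^q\mathbb E|\xi_k|^q$ and $|a-b|^q\le a^q+b^q$ for $a,b\ge0$. Then (A.1), (A.4) and (A.5) give
$$\sum\mathbb E|\xi_k-\mathbb E\xi_k|^q\le\frac{2^q}{(g(x)\overline F_n)^{q-1}}\sum\left(w_k^qM_{q,q}+\frac{\gamma^q}{n^q}M_{q,0}\right)=O(N_n^{1-q}).\tag{A.9}$$
With $q=1/(1-\theta)$, (F2) now gives $\sum(\xi_k-\mathbb E\xi_k)=O_{\mathbb P}(N_n^{-\theta})$. Together with (A.7) and (A.8), this proves Part 2.

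Now suppose that $\tau<2$. Applying (A.1), (A.4) and (A.5) to each of the three terms below, we find
$$N_n\sum\mathbb E\xi_k^2=\frac{h_n^d}{\gamma_n\,g(x)}\sum\left(w_k^2M_{2,2}-\frac{2\gamma w_k}nM_{2,1}+\frac{\gamma^2}{n^2}M_{2,0}\right)\to\mathcal V(x).$$
The limit is positive because $2w_k^2-2w_k/n+n^{-2}\ge w_k^2$. By the Cauchy–Schwarz inequality, $(\mathbb E\xi_k)^2\le\mathbb P(Y>t_n)\,\mathbb E\xi_k^2$, so $N_n\sum\operatorname{Var}\xi_k\to\mathcal V(x)$ as well.

Since $\tau<2$, some $q>2$ satisfies $(q-1)\tau<q$. For this $q$, (A.9) shows that Lyapunov's ratio is $O(N_n^{1-q/2})\to0$. Therefore
$$\sqrt{N_n}\sum(\xi_k-\mathbb E\xi_k)\xrightarrow{\mathcal D}\mathcal N(0,\mathcal V(x)).$$
Together with (A.7) and (A.8), this proves Part 1. ∎
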